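# Exact Ancillarity, Random Information, and the Cost of Eliminating an Unspecified Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local asymptotic normality, Hallin, Werker and Zhou (2026) eliminate an unspecified innovation density at no asymptotic cost by restricting the experiment to one exactly ancillary σ-field. They conjecture that the approach extends to mixed normal and Brownian functional limits. We show that its efficiency does not extend, and we determine the loss in two time series regressions with a $d\times d$ coefficient matrix. Local power is computed at Gaussian regression errors and averaged over a Gaussian ensemble of directions. The test may depend on the direction, but the σ-field may not. The benchmark is the permutation version of the efficient score test, which is exactly similar.

With Gaussian random walk regressors, the efficiency of the best ancillary σ-field tends to $1/2$ as first $n$ and then $d$ tend to infinity. Center-outward ranks and signs attain this value. With i.i.d. spherical Student regressors having $\nu<2$ degrees of freedom, the best ancillary σ-field requires, as $n\to\infty$, a squared signal larger by a factor of exact order $d^{\min(1/2,\,2/\nu-1)}$. Both lower bounds cover all ancillary σ-fields, including randomized ones.

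## 1. Introduction

Many semiparametric models combine a Euclidean parameter of interest with an innovation density that is left unspecified. Once the parameter of interest is fixed, the order statistic of the residuals is sufficient and complete for that density. The density can therefore be removed exactly, in finite samples. This paper is about the power that its removal costs.

### 1.1. Conditioning and marginalizing

There are two classical ways to proceed (Basu, 1977). Conditioning on the order statistic leads to permutation tests. Marginalizing keeps only an ancillary σ-field and leads to rank tests. The second route delivers more, since all statistics measurable with respect to that σ-field are jointly distribution-free.

For locally asymptotically normal (LAN) experiments, this advantage comes for free. Hallin and Werker (2003) showed it for univariate ranks. Hallin, Werker and Zhou (2026), hereafter HWZ, obtain it in any dimension from center-outward ranks and signs, which asymptotically recover the Brownian bridges of the limit experiment. A single σ-field then supports efficient tests against all local alternatives.

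HWZ conclude with the conjecture that their approach carries over to locally asymptotically mixed normal (LAMN) and locally asymptotically Brownian functional (LABF) experiments, where the information is random (Jeganathan, 1995). We read this as the assertion that some sequence of exactly ancillary σ-fields again supports efficient tests against all local alternatives.

We put the question in terms of power because the uniqueness stated in Proposition 2.2(vi) of HWZ does not hold literally. Multiplying their bridges by the sign of a nuisance-sufficient coordinate gives an ancillary process that is not a function of the bridges. Nothing below relies on that proposition.

### 1.2. Beyond local asymptotic normality

**Example 1.1.** We observe pairs $(Y_t,v_t)\in\mathbb R^d\times\mathbb R^d$, $t=1,\dots,n$, with
$$Y_t=\Theta X_{t-1}+u_t,\qquad X_0=0. \tag{1.1}$$
The innovations $(u_t,v_t)$ are i.i.d. with an unspecified Lebesgue density $f$ on $\mathbb R^{2d}$. Power is evaluated at a density $f_0$ under which $u_t\sim N(0,I_d)$ is independent of $v_t$. We consider two cases.

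* **Model C (cointegration).** Here $X_t=v_1+\dots+v_t$, and $v_t\sim N(0,I_d)$ under $f_0$.
* **Model H (heavy-tailed autoregression).** Here $X_t=v_t$, and $v_t$ is spherical Student with $\nu\in(0,2)$ degrees of freedom under $f_0$.

Both are unspecified density experiments in the sense of HWZ.

In Model C, the best ancillary σ-field has efficiency $1/2$ in the limit of large $d$, and center-outward ranks and signs are optimal (Theorem 4.1). In Model H, the best efficiency is of order $d^{-1/2}$ for $\nu\le4/3$ and of order $d^{1-2/\nu}$ for $\nu\ge4/3$ (Theorem 5.1). Efficiency here is a ratio of squared signals giving the same average local power, as defined in Section 2.2. In Model H, some loss is unavoidable for every $d\ge2$ (Proposition 5.1).

The cause is the same in both models. The order statistic determines some of the directions along which the regressor is large. A permutation test may use these directions, but an ancillary σ-field must be independent of them.

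Brownian bridges and ranks have been used in LABF experiments by Zhou, van den Akker and Werker (2019) and by Werker and Zhou (2022). It is also classical that removing a trend by invariance costs power in unit root testing (Elliott, Rothenberg and Stock, 1996). Those results concern particular invariant σ-fields, whereas our lower bounds assume no invariance.

The proofs use the second moment method for random alternatives (Ingster and Suslina, 2003). We apply it after a reduction of the data, as is done in testing under information constraints (Acharya, Canonne and Tyagi, 2020). The constraint here is the independence given by Basu's theorem.

### 1.3. Outline of the paper

Section 2 describes the local experiments and the benchmark. Section 3 proves a finite-sample inequality for ancillary σ-fields, which Sections 4 and 5 apply to the two models. The Appendix derives the conditional limit laws needed for attainability and for the benchmark.

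## 2. Two experiments with random information

### 2.1. Global and local experiments

We test $\Theta=0$. Any other value $\Theta_0$ reduces to this one upon replacing $Y_t$ with $Y_t-\Theta_0X_{t-1}$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm.

Let $a_n=n\sqrt d$ in Model C. In Model H, define $a_n$ by $n\Pr_{f_0}(|v_1|>a_n)=1$. Form the $d\times n$ matrices
$$Y=(Y_1,\dots,Y_n),\qquad v=(v_1,\dots,v_n),\qquad x=a_n^{-1}(X_0,\dots,X_{n-1}).$$
For a $d\times n$ matrix $y$, let $\bar y$ be the average of its columns, and let $y_c$ be $y$ with $\bar y$ subtracted from each column. Put
$$\Delta_y=Yy^\top,\qquad L_T(y)=\exp\big(\langle T,\Delta_y\rangle-\tfrac12|Ty|^2\big).$$

Let $\mathrm P_T$ be the law of the data under $\Theta=T/a_n$ and $f=f_0$. Write $\mathrm P=\mathrm P_0$, with expectation $\mathrm E$. Then $d\mathrm P_T/d\mathrm P=L_T(x)$. The norm $|x|$ is bounded in probability and has the same law under $\mathrm P$ and $\mathrm P_T$, and $\mathrm E[L_T(x)^2\mid v]=e^{|Tx|^2}$. Hence $L_T(x)$ is uniformly integrable in $n$, and $o_{\mathrm P}(1)$ terms remain negligible under $\mathrm P_T$.

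In Model C, we split the regressor into a bridge and a trend:
$$x=b+s\ell^\top,\qquad s=X_n/\sqrt{nd},\qquad \ell_t=(t-1)/n^{3/2}. \tag{2.1}$$
Here $s\sim N(0,I_d/d)$ is independent of $b$, and $|\ell|\le1$.

In Model H, let $r_1\ge r_2\ge\dots$ be the ordered values of $|v_t|/a_n$. Let $U_1,U_2,\dots$ be the corresponding directions, which are i.i.d. uniform and independent of the radii. Let $Y_{[j]}$ be the response that follows the $j$th largest $v_t$, with $Y_{[j]}=0$ if there is none. For $n\ge d$, put
$$J=\sum_j r_j^2U_jU_j^\top\succeq xx^\top,\qquad G=\Delta_xJ^{-1/2}.$$
If $\Gamma_j$ are the arrival times of a unit rate Poisson process, then
$$(r_j)_{j\ge1}\longrightarrow(\Gamma_j^{-1/\nu})_{j\ge1}\quad\text{in law, in the space of square-summable sequences} \tag{2.2}$$
(LePage, Woodroofe and Zinn, 1981). This limit does not depend on $d$. It follows that $J$ converges in law to a positive definite random matrix. Also $J-xx^\top=v_nv_n^\top/a_n^2\to0$. Finally $|x-x_c|\to0$ in probability, because its second moment given the radii is at most $n^{-1}\sum r_j^2$.

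The following expansion places both models within the scope of the conjecture; it is not used in the proofs. Take $f=(1+\eta/\sqrt n)f_0$, with $\eta$ bounded and centered. The log-likelihood ratio is then
$$\langle T,\Delta_x\rangle+\frac1{\sqrt n}\sum_t\eta(Y_t,v_t)-\tfrac12|Tx|^2-\langle T\sqrt n\,\bar x,\mathrm E[u\eta]\rangle-\tfrac12\mathrm E\eta^2+o_{\mathrm P}(1). \tag{2.3}$$
Indeed, given the past, $\eta(Y_t-Tx_t,v_t)-\eta(Y_t,v_t)$ has mean $-\langle Tx_t,\mathrm E[u\eta]\rangle+O(|Tx_t|^2)$, and the average of its second moments tends to zero.

In Model C, the limit of (2.3) is a Brownian functional, and is mixed normal for $\eta=0$ (Phillips, 1991; Jeganathan, 1995). In Model H, the cross term vanishes and the nuisance score is asymptotically independent of the few extreme observations that determine $(\Delta_x,J)$. Model H is therefore LAMN jointly in $(T,\eta)$.

### 2.2. Ancillary σ-fields and permutation tests

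Let $S_n$ be the unordered sample of pairs $(Y_t,v_t)$. Under $\Theta=0$ it is sufficient and complete for $f$ (Bell, Blackwell and Breiman, 1960).

A σ-field $\mathcal A$ is *ancillary* if the probabilities of its events under $\Theta=0$ do not depend on $f$. It may involve independent randomization, and it may be chosen with knowledge of $f_0$. By Basu (1955), such an $\mathcal A$ is independent of $S_n$ under $\mathrm P$.

One example is the σ-field $\mathcal R_n$ generated by the center-outward ranks and signs of the pairs $(Y_t,v_t)$. We take grids whose empirical laws converge to the spherical uniform law (Hallin et al., 2021).

Fix a level $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$. Let $\beta_n(\mathcal A,T)$ be the largest power under $\mathrm P_T$ of an $\mathcal A$-measurable test of level $\alpha$.

Projecting the nuisance scores out of (2.3) and standardizing gives the efficient score statistic
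$$N_T=\langle Tx_c,Y\rangle/|Tx_c|.$$
Our benchmark rejects for large $N_T$, with conditional level exactly $\alpha$ given $S_n$. This permutation test has size $\alpha$ for every $f$ and $n$. Denote its power by $\beta_n^{\rm perm}(T)$.

For $\delta>0$, let $\mathsf E_T$ denote averaging over matrices $T$ with i.i.d. $N(0,\delta^2/d)$ entries. We compare
$$\bar\beta_n(\mathcal A,\delta)=\mathsf E_T\,\beta_n(\mathcal A,T)\qquad\text{and}\qquad\bar\beta_n^{\rm perm}(\delta)=\mathsf E_T\,\beta_n^{\rm perm}(T).$$
In both averages the test is chosen after $T$ is known.

**Lemma 2.1.** *Fix $d$ and $T\ne0$, and let $n\to\infty$ under $\mathrm P$.*

(i) *In both models, the conditional law of $N_T$ given $S_n$ converges in probability to $N(0,1)$, and*
$$\beta_n^{\rm perm}(T)=\mathrm E\,\Phi(|Tx_c|-z)+o(1).$$

(ii) *In Model C, $\langle Tb_c,Y\rangle/|Tb_c|$ differs by $o_{\mathrm P}(1)$ from an $\mathcal R_n$-measurable statistic.*

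(iii) *In Model H, the conditional laws of $G$ and of $Y_{[1]}$ given $S_n$ each converge in probability to a standard Gaussian law.*

The proof is in the Appendix. The next lemma turns conditional limits into exact ancillarity by transporting a permutation distribution to a grid. This device is used for testing by Hlávka, Hlubinka and Hudecová (2023).

**Lemma 2.2.** *Suppose that the conditional law of a statistic $V_n\in\mathbb R^k$ given $S_n$ converges in $\mathrm P$-probability to $N(0,I_k)$. Then there are statistics $\hat V_n=V_n+o_{\mathrm P}(1)$ that generate maximal ancillary sub-σ-fields of the sample σ-field.*

**Proof.** Choose $n!$ distinct points whose empirical law tends to $N(0,I_k)$. Given $S_n$, assign the $n!$ orderings of the sample bijectively to these points so as to minimize the average of $1\wedge|V_n-\hat V_n|$, where $\hat V_n$ is the assigned point. Break ties by a fixed rule.

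By Birkhoff's theorem, the minimum is the Wasserstein distance, for the bounded metric, between the two discrete laws. It therefore tends to zero in probability. Under every $f$, the statistic $\hat V_n$ is uniform on the grid. Together with $S_n$ it determines the sample, so it is maximal ancillary up to null sets (Basu, 1959). □

## 3. A finite-sample inequality for ancillary σ-fields

Fix an ancillary $\mathcal A$. Under $\mathrm P$, take two copies of the data that are conditionally i.i.d. given $\mathcal A$, and mark the second with a prime. Every square-integrable statistic $F$ satisfies
$$\mathrm E\big(\mathrm E[F\mid\mathcal A]\big)^2=\mathrm E\,FF'. \tag{3.1}$$
The two copies may be strongly dependent. However, since $S_n$ is independent of $\mathcal A$,
$$S_n\ \text{is independent of the entire second copy, and } S_n'\ \text{of the entire first copy.} \tag{3.2}$$

Put $h=\delta^2/d$ and $\kappa=\delta^2/\sqrt d$, and fix $M\ge1$. For a $d\times n$ matrix $y$ that is a function of $v$, let
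$$\Omega_y=\Big\{|y|^2\le M,\ \ \big||\Delta_y|^2-d|y|^2\big|\le M^2\sqrt d\Big\}.$$
On $\Omega_y$ we have $|\Delta_y|^2\le2M^2d$. Given $v$, the variable $|\Delta_y|^2$ has mean $d|y|^2$ and variance at most $2d|y|^4$. Hence
$$\mathrm P(\Omega_y^c)\le\mathrm P(|y|^2>M)+2/M^2. \tag{3.3}$$
For two such matrices, let $K(y_1,y_2)=\mathsf E_T[L_T(y_1)L_T(y_2)']$, where the second factor is computed from the second copy.

**Proposition 3.1.** *Let $\kappa\le1$, let $y$ be a function of $v$, and let $\Omega\subset\Omega_x\cap\Omega_y$ be an event determined by the data.*

(i) *On $\Omega\cap\Omega'$, for $y_1,y_2\in\{x,y\}$,*
$$\big|\log K(y_1,y_2)-h\langle\Delta_{y_1},\Delta'_{y_2}\rangle\big|\le10M^3\kappa .$$

(ii) *With the supremum taken over all $\mathcal A$-measurable tests,*
$$\mathsf E_T\sup_\phi\mathrm E\big[\phi\,(L_T(x)-L_T(y))\big]\le\sqrt Q+2\mathrm P(\Omega^c)+2M\kappa,$$
*where*
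$$Q=\mathrm E\,\mathbf 1_{\Omega\cap\Omega'}\big[K(x,x)-K(y,x)-K(x,y)+K(y,y)\big].$$

**Proof.** (i) Put $\Sigma=y_1y_1^\top+y_2'y_2'^\top$ and $W=\Delta_{y_1}+\Delta'_{y_2}$. Integrating over the $d$ rows of $T$ gives
$$\log K(y_1,y_2)=-\frac d2\log\det(I+h\Sigma)+\frac h2\operatorname{tr}\big(W(I+h\Sigma)^{-1}W^\top\big).$$
We have $\operatorname{tr}\Sigma\le2M$ and $|W|^2\le8M^2d$. Replacing the log-determinant with $h\operatorname{tr}\Sigma$ changes the expression by at most $dh^2M^2=M^2\kappa^2$. Replacing $(I+h\Sigma)^{-1}$ with $I$ changes it by at most $8M^3\kappa^2$. What remains is $\frac h2(|W|^2-d\operatorname{tr}\Sigma)$. By the definition of $\Omega_{y_1}$ and $\Omega_{y_2}$, this is within $M^2\kappa$ of $h\langle\Delta_{y_1},\Delta'_{y_2}\rangle$.

(ii) Put $F_T=(L_T(x)-L_T(y))\mathbf 1_\Omega$. Then $\mathrm E[\phi F_T]\le\mathrm E|\mathrm E[F_T\mid\mathcal A]|$. By the Cauchy–Schwarz inequality and (3.1), the average of this bound over $T$ is at most $\sqrt Q$.

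It remains to treat $\Omega^c$. Under the law with density $\mathsf E_TL_T(y)$, and given $v$, the rows of $Y$ are i.i.d. $N(0,I_n+hy^\top y)$. The conditional Kullback–Leibler divergence from $\mathrm P$ is at most $dh^2|y|^4/4$, which is at most $M^2\kappa^2/4$ when $|y|^2\le M$. When $|y|^2>M$, the event $\Omega^c$ has conditional probability one under both laws. Pinsker's inequality gives
$$\mathsf E_T\mathrm E[L_T(y)\mathbf 1_{\Omega^c}]\le\mathrm P(\Omega^c)+M\kappa.$$
The same bound holds for $x$. □

When $Q$ is small, tests based on $\mathcal A$ thus behave as if the regressor were $y$ instead of $x$.

## 4. Application: cointegration and center-outward ranks and signs

**Theorem 4.1.** *In Model C, fix $\alpha\in(0,1)$ and $\delta>0$. Let $o(1)$ denote a term that vanishes as first $n\to\infty$ and then $d\to\infty$. Then*

(i) $\bar\beta_n^{\rm perm}(\delta)=\Phi(\delta/\sqrt6-z)+o(1)$;

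(ii) $\sup_{\mathcal A}\bar\beta_n(\mathcal A,\delta)\le\Phi(\delta/\sqrt{12}-z)+o(1)$, *where the supremum is over all ancillary σ-fields;*

(iii) $\bar\beta_n(\mathcal R_n,\delta)=\Phi(\delta/\sqrt{12}-z)+o(1)$.

*Part (ii) also holds when $n$ and $d$ tend to infinity in any manner.*

**Proof.** Each of $|x_c|^2$, $|b_c|^2$ and $\langle x,b_c\rangle$ is an average of $d$ i.i.d. variables with variance bounded in $n$. As $n\to\infty$,
$$\mathrm E|x_c|^2\to\tfrac12-\tfrac13=\tfrac16,\qquad \mathrm E\langle x,b_c\rangle=\mathrm E|b_c|^2\to\tfrac16-\tfrac1{12}=\tfrac1{12}.$$
For fixed $y_1,y_2$ and random $T$, the variable $\langle Ty_1,Ty_2\rangle$ has mean $\delta^2\langle y_1,y_2\rangle$ and variance at most $2\delta^4|y_1|^2|y_2|^2/d$. Hence, in probability as $n,d\to\infty$,
$$|Tx_c|^2\to\delta^2/6,\qquad|Tb_c|^2\to\delta^2/12,\qquad\langle Tx,Tb_c\rangle\to\delta^2/12. \tag{4.1}$$
Part (i) follows from (4.1) and Lemma 2.1(i).

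For (ii), apply Proposition 3.1 with $y=b_c$ and $\Omega=\Omega_x\cap\Omega_y$. Since $\mathrm E|b_c|^2\le\mathrm E|b|^2\le\mathrm E|x|^2\le1/2$, (3.3) gives $\mathrm P(\Omega^c)\le5/M$. By (2.1),
$$\Delta_x-\Delta_y=(Y\ell)s^\top+gw^\top,\qquad g=\sqrt n\,\bar Y,\quad w=\sqrt n\,\bar b.$$
Both $s\sim N(0,I_d/d)$ and $g\sim N(0,I_d)$ are functions of $S_n$. Moreover, $\mathrm E|Y\ell|^2\le d$ and $\mathrm E|w|^2\le1$.

Let $B$ be either $\Delta_x'\mathbf 1_{\Omega'}$ or $\Delta_y'\mathbf 1_{\Omega'}$. By (3.2), $B$ is independent of $(s,g)$. Thus $\mathrm E|Bs|^2\le2M^2$ and $\mathrm E|B^\top g|^2\le2M^2d$. The Cauchy–Schwarz inequality gives
$$h\,\mathrm E|\langle\Delta_x-\Delta_y,B\rangle|\le h\,\mathrm E\big[|Y\ell||Bs|+|B^\top g||w|\big]\le2\sqrt2\,M\kappa. \tag{4.2}$$

On $\Omega\cap\Omega'$, the four exponents $h\langle\Delta_{y_1},\Delta'_{y_2}\rangle$ are at most $2M^2\delta^2$ in absolute value. The exponential is Lipschitz on bounded intervals, so Proposition 3.1(i) and (4.2) yield $Q\le C(M,\delta)\kappa$. Letting $d\to\infty$ and then $M\to\infty$, we obtain
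$$\mathsf E_T\sup_\phi\mathrm E\big[\phi\,(L_T(x)-L_T(b_c))\big]\to0\quad\text{uniformly in }n\text{ and }\mathcal A. \tag{4.3}$$

Now $L_T(b_c)=\exp(\sigma N-\sigma^2/2)$, where $\sigma=|Tb_c|$ and $N\sim N(0,1)$ is independent of $\sigma$. Put $\sigma_0=\delta/\sqrt{12}$. The $L^1$ distance from $L_T(b_c)$ to $\exp(\sigma_0N-\sigma_0^2/2)$ is at most $\mathrm E(2\wedge|\sigma-\sigma_0|)$, and by (4.1) its average over $T$ vanishes. The Neyman–Pearson lemma bounds the power against the latter density by $\Phi(\sigma_0-z)$. Together with (4.3), this proves (ii).

For (iii), reject for large values of the rank statistic in Lemma 2.1(ii). Its critical value tends to $z$, so its power is
$$\mathrm E\,\Phi\big(\langle Tx,Tb_c\rangle/|Tb_c|-z\big)+o(1).$$
By (4.1), this attains the bound in (ii). □

In this limit, center-outward ranks and signs need twice the squared signal of the permutation test. No other definition of ranks, choice of grid, or randomization lowers that factor.

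## 5. Application: heavy-tailed autoregression

In Model C, the bridge carries half of the efficient information and remains available. In Model H, the whole limiting information is a function of the order statistic, and the loss is unbounded in $d$.

### 5.1. The exact order of the loss

**Theorem 5.1.** *In Model H, let $0<\nu<2$ and $0<\alpha<p<1$, and put*
$$D=d^{\min(1/2,\ 2/\nu-1)}.$$
*There are constants $0<c<C$, depending only on $(\nu,\alpha,p)$, such that the following hold for every $d\ge1$.*

(i) *If $\delta^2\le c$, then $\limsup_n\bar\beta_n^{\rm perm}(\delta)\le p$. If $\delta^2\ge C$, then $\liminf_n\bar\beta_n^{\rm perm}(\delta)\ge p$.*

(ii) *If $\delta^2\le cD$, then $\limsup_n\sup_{\mathcal A}\bar\beta_n(\mathcal A,\delta)\le p$, where the supremum is over all ancillary σ-fields.*

(iii) *There is a sequence of maximal ancillary σ-fields $\mathcal A_n$ such that $\liminf_n\bar\beta_n(\mathcal A_n,\delta)\ge p$ whenever $\delta^2\ge CD$.*

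**Proof of (ii).** Put $\gamma=2/\nu-1>0$. Below, $C_M$ denotes constants that depend only on $M$ and $\nu$, and $\|\cdot\|_q$ is the $L^q$ norm.

*Step 1: truncation.* Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $J$. They are almost surely distinct. Define
$$\Omega=\Omega_x\cap\big\{\|G\|_{\rm op}\le M\sqrt d\big\}\cap\Big\{\sum_{l\ge j}\lambda_l\le Mj^{-\gamma}\ \text{ for all }j\le d\Big\}.$$
Removing the first $j-1$ rank-one terms from $J$ shows that $\sum_{l\ge j}\lambda_l\le\sum_{l\ge j}r_l^2$. By the law of large numbers, $\sup_jj^\gamma\sum_{l\ge j}\Gamma_l^{-2/\nu}$ is almost surely finite. Given $v$, the rows of $G$ are i.i.d. centered Gaussian with covariance at most $I_d$, so $\mathrm E\|G\|_{\rm op}\le2\sqrt d$. Therefore (2.2) and (3.3) imply
$$\lim_{M\to\infty}\ \sup_d\ \limsup_n\mathrm P(\Omega^c)=0. \tag{5.1}$$

Put $R=d^{-1}\langle\Delta_x,\Delta_x'\rangle\mathbf 1_{\Omega\cap\Omega'}$. Steps 2 and 3 show that
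$$\|R\|_q\le C_M\,q/D\qquad\text{for all }q\ge2. \tag{5.2}$$

*Step 2: dyadic decomposition.* Let $\Pi$ be a uniformly distributed orthogonal projection of rank $j$ in $\mathbb R^d$, and let $B\neq0$ be a fixed matrix. Then $|B\Pi|^2/|B|^2$ is a convex combination of $\mathrm{Beta}(j/2,(d-j)/2)$ variables, read as the constant $1$ if $j=d$. Their $k$th moment is $\prod_{i<k}(j+2i)/(d+2i)$. Taking $k=\lceil q/2\rceil$ gives
$$\big\||B\Pi|\big\|_q\le|B|\sqrt{(j+q)/d},\qquad q\ge2. \tag{5.3}$$

For $0\le i\le i_*=\lfloor\log_2d\rfloor$, let $\Pi_i$ project on the eigenvectors of $J$ with indices in $[2^i,2^{i+1})$. It has rank at most $2^i$ and is a function of $S_n$. By sphericity, it is uniformly distributed.

Put $B_i=d^{-1/2}\Delta_x\Pi_i\mathbf 1_\Omega$ and $B_{\ge i}=\sum_{l\ge i}B_l$. Since $\Delta_x=GJ^{1/2}$, the definition of $\Omega$ gives
$$|B_i|^2\le|B_{\ge i}|^2\le M^32^{-i\gamma}. \tag{5.4}$$
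We can write
$$R=\sum_i\langle B_i,B'_{\ge i}\rangle+\sum_i\langle B_{\ge i+1},B_i'\rangle .$$
The two sums are bounded in the same way, so we treat only the terms $R_i=\langle B_i,B'_{\ge i}\rangle$.

We have $R_i=\langle B_i,B'_{\ge i}\Pi_i\rangle$, and $\Pi_i$ is independent of $B'_{\ge i}$ by (3.2). Hence (5.3) and (5.4) yield
$$\|R_i\|_q\le M^32^{-i\gamma}\sqrt{(2^i+q)/d}. \tag{5.5}$$
If $\gamma\ne1/2$, summing (5.5) over $i$ gives at most $C_M\sqrt q\,\max(d^{-1/2},d^{-\gamma})$. This proves (5.2) in that case.

*Step 3: the critical case $\gamma=1/2$.* Direct summation would now lose a factor $\log d$. We recover it by showing that intermediate values of $i$ contribute little.

Let $\mathcal C_i=\mathrm E[B_i\otimes B_i\mid\mathcal A]$, an operator on the space of $d\times d$ matrices. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\dots$. Their sum is at most $\tau=M^32^{-i/2}$.

Given $\mathcal A$, the span $\mathcal V$ of its first $k$ eigenvectors is fixed, while $\Pi_i$ is still uniform. Thus
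$$k\mu_k\le\mathrm E\Big[\max_{B\in\mathcal V,|B|=1}\langle B_i,B\rangle^2\,\Big|\,\mathcal A\Big]\le\tau\,\mathrm E\Big[\max_{B\in\mathcal V,|B|=1}|B\Pi_i|^2\,\Big|\,\mathcal A\Big].$$
The last maximum is at most four times the maximum over a $1/2$-net with at most $5^k$ points. Bound the latter by the $k$th root of the sum of $k$th powers, and apply (5.3) with $q=2k$. This gives
$$\mu_k\le20\,\tau\,(2^i/k+2)/d.$$
Multiply by $\mu_k$ and sum over $k$. Since $\sum_k\mu_k/k\le2\|\mathcal C_i\|_{\rm HS}$, we find
$$\|\mathcal C_i\|_{\rm HS}^2\le\frac{40\tau}d\big(2^i\|\mathcal C_i\|_{\rm HS}+\tau\big).$$
It follows that
$$\|\mathcal C_i\|_{\rm HS}\le40\tau\,(2^i/d+d^{-1/2})\le C_M\,\rho_i^2/\sqrt d,\qquad\rho_i=2^{-\min(i,\,i_*-i)/4}.$$

By conditional independence, $\mathrm E[\langle B_i,B_l'\rangle^2\mid\mathcal A]=\langle\mathcal C_i,\mathcal C_l\rangle_{\rm HS}$. So $\|\langle B_i,B'_l\rangle\|_2\le C_M\rho_i\rho_l/\sqrt d$, and summing over $l$ gives $\|R_i\|_2\le C_M\rho_i/\sqrt d$.

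Combine this with (5.5) through the inequality $\mathrm E|R_i|^q\le\|R_i\|_2\|R_i\|_{2q-2}^{q-1}$. We obtain
$$\|R_i\|_q\le C_M\,\rho_i^{1/q}\big(1+\sqrt{q/2^i}\big)/\sqrt d.$$
The sum $\sum_i\rho_i^{1/q}$ is at most a universal constant times $q$. Hence (5.2) holds in this case too.

*Step 4: conclusion.* Expand the exponential and use (5.2) together with $q^q/q!\le e^q$. This shows that $\mathrm Ee^{\delta^2|R|}\le1+C_M\delta^2/D$ once $\delta^2/D$ is small enough. Note also that $\kappa\le\delta^2/D$.

Apply Proposition 3.1 with $y=0$, so that $L_T(y)=1$. Its part (i) gives
$$Q\le e^{10M^3\kappa}\,\mathrm Ee^{\delta^2|R|}-1+2\big(1-e^{-10M^3\kappa}\big)\le C_M\delta^2/D.$$
Its part (ii) then gives
$$\bar\beta_n(\mathcal A,\delta)\le\alpha+C_M\sqrt{\delta^2/D}+2\mathrm P(\Omega^c).$$
Choose $M$ by (5.1), and then choose $c$ small. □

**Proof of (i) and (iii).** Let $T$ be random as in $\mathsf E_T$. Write $A\gtrsim B$ if $\limsup_n\Pr(A<\epsilon B)\to0$ as $\epsilon\to0$, uniformly in $d$ and $\delta$. Since $|TU_1|^2$ has the law of $\delta^2\chi_d^2/d$, (2.2) gives
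$$r_1^2|TU_1|^2\gtrsim\delta^2. \tag{5.6}$$

We have $|Tx_c|^2=|TJ^{1/2}|^2+o_{\mathrm P}(1)$. The leading term is at least $r_1^2|TU_1|^2$, and its mean over $T$ is $\delta^2\sum r_j^2$. Part (i) thus follows from Lemma 2.1(i), (5.6) and (2.2).

For (iii) with $\nu\le4/3$, apply Lemma 2.2 to $V_n=Y_{[1]}$, and reject for large $|\hat V_n|^2$. The critical value converges to a number no larger than $d+\sqrt{2d/\alpha}$. Under $\mathrm P_T$ and given $v$, outside an event of probability $1/n$, the variable $|Y_{[1]}|^2$ is noncentral $\chi_d^2$ with parameter $\lambda=r_1^2|TU_1|^2$. Its mean is $d+\lambda$ and its variance is $2d+4\lambda$. By (5.6) and Chebyshev's inequality, the limiting average power is at least $p$ when $\delta^2\ge C\sqrt d$.

For $\nu>4/3$, apply Lemma 2.2 to $V_n=G$, and reject for large $\langle T,\hat V_n\rangle/|T|$. The power is
$$\mathrm E\,\Phi\big(\langle T,TJ^{1/2}\rangle/|T|-z\big)+o(1)\ \ge\ \mathrm E\,\Phi\big(|T|\sqrt{\lambda_d}-z\big)+o(1).$$
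Here $|T|^2\gtrsim\delta^2d$. Moreover,
$$\lambda_d\ge r_{2d}^2\,\lambda_{\min}\Big(\sum_{j\le2d}U_jU_j^\top\Big),$$
and $r_{2d}^2\gtrsim d^{-2/\nu}$ by (2.2).

The remaining factor is $\gtrsim1$. For each fixed $d$, it is almost surely positive. For large $d$, write the $U_j$ as normalized standard Gaussian vectors. With probability tending to one, all their squared lengths are at most $2d$, and the $d\times2d$ Gaussian matrix has least singular value at least $\sqrt d/3$ (Davidson and Szarek, 2001, Theorem II.13).

Thus $|T|^2\lambda_d\gtrsim\delta^2d^{1-2/\nu}=\delta^2/D$, which proves (iii). □

### 5.2. A loss in every dimension $d\ge2$

**Proposition 5.1.** *In Model H with $d\ge2$, let $T_i=e_1e_i^\top$ for $i=1,2$, where $e_i$ are the coordinate vectors. Then*
$$\liminf_n\ \inf_{\mathcal A}\ \max_{i=1,2}\big[\beta_n^{\rm perm}(T_i)-\beta_n(\mathcal A,T_i)\big]>0,$$
*where the infimum is over all ancillary σ-fields.*

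**Proof.** Suppose not. Along a subsequence there are then tests $\phi_1,\phi_2$ of level $\alpha$, measurable with respect to a common ancillary σ-field, whose powers at $T_i$ are at least $\beta_n^{\rm perm}(T_i)-o(1)$. Put
$$\sigma_i=J_{ii}^{1/2},\quad\phi_i^*=\mathbf 1\{N_{T_i}>z\},\quad L_i=e^{\sigma_iN_{T_i}-\sigma_i^2/2},\quad k_i=e^{\sigma_iz-\sigma_i^2/2}.$$
By uniform integrability, $L_i-L_{T_i}(x)\to0$ in $L^1$.

The variable $k_i$ is a bounded function of $J$, so it is independent of $\phi_i$ and of $\phi_i^*$. Hence $\mathrm Ek_i\phi_i\le\alpha\mathrm Ek_i=\mathrm Ek_i\phi_i^*$. Using Lemma 2.1(i), we get
$$\mathrm E\big[|\phi_i^*-\phi_i|\,|L_i-k_i|\big]\le\mathrm E(\phi_i^*-\phi_i)L_i\le o(1).$$
The limit law of $|L_i-k_i|$ has no atom at zero, so $\phi_i-\phi_i^*\to0$ in probability.

By ancillarity, $\mathrm E[\phi_1\phi_2\mid S_n]$ is constant. Therefore $\mathrm E[\phi_1^*\phi_2^*\mid S_n]$ is asymptotically constant. By Lemma 2.1(iii), it equals, up to $o_{\mathrm P}(1)$, the probability that two standard normal variables with correlation $J_{12}/\sqrt{J_{11}J_{22}}$ both exceed $z$. That probability is continuous and strictly increasing in the correlation. The limit law of the correlation is symmetric and has no atom at zero, so it is nondegenerate. This is a contradiction. □

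## 6. Conclusions

Once the information depends on the order statistic, conditioning and marginalizing can differ at first order. The loss is not the price of an exact level, since the benchmark has one. It comes from asking a single distribution-free σ-field to serve all alternatives.

In Gaussian cointegration, the σ-field proposed by HWZ remains the best choice as the dimension grows, with efficiency one half. Under heavy tails, the best efficiency decays as a power of the dimension, and the exponent stops changing below $\nu=4/3$.

We have not determined the optimal average power for a fixed $d$, nor whether center-outward ranks and signs attain the rate of Theorem 5.1. The σ-fields of Lemma 2.2 do attain it, but they require an assignment of $n!$ points and are not meant for computation.

## Appendix. Proof of Lemma 2.1

**Model C.** We first recall Hájek's projection argument; see Hallin, Hlubinka and Hudecová (2023) for its center-outward version.

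Put $Z_t=(Y_t,v_t)$. The Glivenko–Cantelli theorem of Hallin et al. (2021) states that the empirical center-outward distribution function converges to the population one, almost surely and uniformly over the sample points. For the standard Gaussian law, the population function is a homeomorphism onto the open unit ball. So $Z_1$ is a limit in probability of $\mathcal R_n$-measurable vectors.

By truncation, the errors $\xi_t=Z_t-\mathrm E[Z_t\mid\mathcal R_n]$ satisfy $\mathrm E|\xi_1|^2\to0$. They are exchangeable. Hence, whenever $\sum c_t=0$ and $\sum c_t^2\le1$,
$$\mathrm E\Big|\sum_t c_t\xi_t\Big|^2\le2\mathrm E|\xi_1|^2\to0.$$
Every such contrast $\sum c_tZ_t$ is thus $\mathcal R_n$-measurable up to $o_{\mathrm P}(1)$. Since $\mathcal R_n$ is independent of $S_n$, the conditional law of finitely many contrasts given $S_n$ is asymptotically their unconditional Gaussian law.

Divide $\{1,\dots,n\}$ into $m\ge2$ nearly equal consecutive blocks. Replace each column of $x$ with the first column of its block, and call the result $x^{[m]}$. Let $N_T^{[m]}$ be the corresponding statistic.

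For large $n$ we have $\mathrm E|x-x^{[m]}|^2\le2/m$. Given $v$, the difference $N_T-N_T^{[m]}$ is centered with variance at most $4|T(x-x^{[m]})|^2/|Tx_c|^2$. The denominator has an almost surely positive limit in law. The difference is therefore negligible as first $n$ and then $m$ tend to infinity.

By (2.1), $N_T^{[m]}$ is a function of $s$, of $m$ columns of $\sqrt n\,b$, and of the $m$ block sums of $(Y_t-\bar Y)/\sqrt n$. The vector $s$ is a function of $S_n$, and the other arguments are contrasts. Wherever its denominator is positive, this function is continuous and converges locally uniformly as $n\to\infty$.

Under the Gaussian law of the contrasts, those of $Y$ are independent of those of $v$. The function therefore has law $N(0,1)$ for every value of $s$. This proves the conditional convergence in (i).

The same approximation applied to $b$ in place of $x$ involves contrasts only. This proves (ii).

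**Model H.** Given $S_n$, the time order of the pairs is uniform. For fixed $m$, the successors of the $m$ largest $v_t$ are therefore within total variation distance $O(m^2/n)$ of independent uniform draws from the sample. The empirical law of the $Y_t$ tends to $N(0,I_d)$. So, conditionally on $S_n$, the vectors $Y_{[1]},\dots,Y_{[m]}$ are asymptotically i.i.d. $N(0,I_d)$.

We have $\Delta_x=\sum_jr_jY_{[j]}U_j^\top$, where the $r_j$ and $U_j$ are functions of $S_n$. Given $v$, the terms with $j>m$ have total second moment at most $d\sum_{j>m}r_j^2$. By (2.2), this is negligible as first $n$ and then $m$ tend to infinity.

The conditional law of $\Delta_x$ is thus asymptotically that of $WJ^{1/2}$, with $W$ an independent standard Gaussian matrix. Since $J^{-1}$ is bounded in probability, (iii) follows. The conditional convergence in (i) then follows from
$$N_T=\langle TJ^{1/2},G\rangle/|TJ^{1/2}|+o_{\mathrm P}(1).$$

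**Power.** In both models, the permutation critical value tends to $z$ in probability. The permutation test therefore differs from $\mathbf 1\{N_T>z\}$ by $o_{\mathrm P}(1)$. Under $\mathrm P_T$ and given $v$, we have $N_T\sim N(|Tx_c|,1)$. This gives the power formula in (i). □
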